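\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}

\title{A Short Proof of the Theorem on\\ Essential Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A change of time can make an ordinary differential equation (ODE) for
optimization converge as fast as one wishes. Ushiyama, Sato, and Matsuo
formulated a theorem according to which this gain is lost under stable
discretization. We prove their theorem, with the same assumptions and the same
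constant, using only the mean value theorem and a telescoping sum. The argument
replaces their analysis of derivative ratios and their use of the
Silverman--Toeplitz theorem. It also avoids an intermediate claim of the
original proof that fails in general.
\end{abstract}

\section{Introduction}

Many optimization methods can be studied through the ODEs that they discretize.
A prominent case is the second-order ODE that Su et al.~\cite{SBC16} associated
with Nesterov's accelerated gradient method. The convergence rate of such an
ODE, however, depends on how its trajectory is parametrized (cf.~\cite{WWJ16}):
if $y(t)$ converges at the rate $\beta(t)$, then $y(\alpha(t))$ converges at the
rate $\beta(\alpha(t))$, however rapidly $\alpha$ grows.

To single out one rate, Ushiyama, Sato, and Matsuo~\cite{USM22,USM25} normalized
time by the spectral radius of the Jacobian, and called the resulting rate the
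\emph{essential convergence rate}. Their main theorem~\cite[Theorem~2]{USM25}
explains this choice. Suppose that the normalized ODE is rescaled by a function
$\alpha$ with monotonic derivative, and is then integrated stably on a grid
$\{t_k\}$ by a method whose stability domain has radius $r$. The theorem says
that, for every $\varepsilon>0$, the normalized time $\alpha(t_k)$ reached in $k$
steps is at most $(r+\varepsilon)k$ for infinitely many $k$.

The difficult case is that of increasing $\dot\alpha$. Stability constrains
$\dot\alpha$ only at the left end of each step, so a single step can increase
$\alpha$ by an arbitrarily large amount. In this paper we do not estimate these
increments. We compare the grid with the times $s_k$ at which
$\alpha(s_k)=(r+\varepsilon)k$. While the grid is ahead of $\{s_k\}$, stability
makes its steps shorter than those of $\{s_k\}$ by a fixed factor. It therefore
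cannot stay ahead forever, and this is the theorem.

\paragraph{Comparison with~\cite{USM22,USM25}}
The only earlier argument for the theorem that we know of is the one
in~\cite{USM25}, which refines that of the letter~\cite{USM22}. We take two steps
from these works: the step-size bound~\eqref{step}, and the one-line treatment of
decreasing $\dot\alpha$. For increasing $\dot\alpha$, the argument of~\cite{USM25}
divides the ratios $\dot\alpha(t_k)/\dot\alpha(t_{k-1})$ into large and small
ones, writes the contribution of the large ones as a weighted mean, applies the
Silverman--Toeplitz theorem, and estimates the gaps between the large ratios
through a divergent series. We replace all of this by the single
inequality~\eqref{key} and its sum. The tools are standard; our contribution is
the comparison with $\{s_k\}$. In addition, the gap estimate just mentioned can
fail (see Section~\ref{subsec:earlier}), so the new argument also repairs the
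proof.

\paragraph{Organization}
Section~\ref{sec:preliminary} fixes the terminology. Section~\ref{sec:essential}
contains the theorem and its complete proof. Section~\ref{sec:example} gives two
examples that delimit the conclusion, Section~\ref{sec:discussion} discusses the
earlier argument and a by-product of the new one, and
Section~\ref{sec:conclusions} concludes.

\section{Preliminary}\label{sec:preliminary}

\subsection{Linear stability analysis}

\begin{definition}[Stability domain; cf.~\cite{HW96}]
Suppose that one step of size $h$ of a numerical method, applied to
$\dot x=\lambda x$ with $x(0)=1$, returns $R(h\lambda)$. The \emph{stability
domain} of the method is $S\coloneqq\{z\in\CC \mid |R(z)|\le 1\}$, and its
\emph{radius} is $r\coloneqq\sup_{z\in S}|z|$.
\end{definition}

We write $\rho(A)$ for the spectral radius of a matrix $A$. Only one consequence
of the definition is needed: if $h>0$ and all eigenvalues of $hA$ belong to $S$,
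then $h\rho(A)\le r$.

\subsection{Problem setting and notations}

The setting is that of~\cite{USM25}. Let $\mathcal F$ be a class of objective
functions on $\RR^d$, and let $\mathcal V\subseteq\RR^{d'}$ be a set of initial
values, where $d'\ge d$ allows for auxiliary variables. A \emph{dynamics} $g$
assigns to each $f\in\mathcal F$ an ODE
\[
  \dot y=g[f](y,t),\qquad y(0)=y_0\in\mathcal V,
\]
which has a unique global solution $y_{g[f],y_0}$, along which the objective
value tends to the optimal value $f^\star$. The Jacobian of $g[f]$ in its first
argument is written $\partial_y g[f]$.

A \emph{time-rescaling function} is a differentiable nondecreasing function
$\alpha\colon\RR_{\ge0}\to\RR_{\ge0}$ with $\alpha(0)=0$ and $\alpha(t)\to\infty$
as $t\to\infty$. The class $[g]$ consists of the dynamics
$\dot\alpha(t)\,g[f](y,\alpha(t))$ obtained from $g$ by such functions. Given step
sizes $h_1,h_2,\ldots>0$, we put $t_0=0$ and $t_k=h_1+\dots+h_k$.

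\section{Essential convergence rate}\label{sec:essential}

A scalar example shows both the phenomenon and the obstacle. The explicit Euler
method, for which $r=2$, is stable for $\dot x=-\dot\alpha(t)x$ when
$h_{k+1}\dot\alpha(t_k)\le2$. If $\alpha$ is linear, this condition reads
$\alpha(t_{k+1})-\alpha(t_k)\le2$, whatever the slope. If $\alpha(t)=\e^t-1$,
however, the largest stable step gives
\[
  \alpha(t_{k+1})-\alpha(t_k)=2\,\frac{\e^{h_{k+1}}-1}{h_{k+1}}>2 .
\]
Thus $r$ does not bound the progress made in an individual step.

In this example, the Jacobian before rescaling has spectral radius $1$. The next
definition imposes the same normalization asymptotically and in the worst case.

\begin{definition}[{\cite[Definitions~3 and~4]{USM25}, with $c=1$}]
For a dynamics $g_1$, put
$\rho_{f,y_0}(t)\coloneqq\rho\bigl(\partial_y g_1[f](y_{g_1[f],y_0}(t),t)\bigr)$,
and let $\mathcal L$ be the set of pairs $(f,y_0)$ for which $\rho_{f,y_0}(t)$
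converges as $t\to\infty$. The dynamics is \emph{$1$-essential} if
$\mathcal L\ne\emptyset$ and
\[
  \sup_{(f,y_0)\in\mathcal F\times\mathcal V}\limsup_{t\to\infty}\rho_{f,y_0}(t)
  =\sup_{(f,y_0)\in\mathcal L}\lim_{t\to\infty}\rho_{f,y_0}(t)=1 .
\]
Fix a measure of error, such as the gap to $f^\star$. If $g_1\in[g]$ is
$1$-essential and the error of each of its solutions is at most $\beta(t)$ for
large $t$, then $\beta$ is an \emph{essential convergence rate} of $[g]$.
\end{definition}

\begin{theorem}[{\cite[Theorem~2]{USM25}}]\label{thm}
Let the following conditions hold.

(Dynamics) The dynamics $g_1\in[g]$ is $1$-essential, and
$\hat g[f](y,t)\coloneqq\dot\alpha(t)\,g_1[f](y,\alpha(t))$ for a time-rescaling
function $\alpha$.

(Time-rescaling function) The derivative $\dot\alpha$ is nonincreasing or
nondecreasing.

(Numerical method) One fixed method is applied to $\dot y=\hat g[f](y,t)$,
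$y(0)=y_0$, with step sizes $\{h_k\}$. Its iterates are denoted by
$y^{(k)}_{\hat g[f],y_0}$, and:
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{bounded}
Its stability domain $S$ is independent of time and has radius $r<\infty$.
\item\label{stable}
We have $t_k\to\infty$, and for all $f\in\mathcal F$, $y_0\in\mathcal V$, and
$k\ge0$, every eigenvalue of
$h_{k+1}\,\partial_y\hat g[f]\bigl(y^{(k)}_{\hat g[f],y_0},t_k\bigr)$ belongs
to $S$.
\item\label{stiff}
For each $\varepsilon_0>0$, there are $\tilde f\in\mathcal F$,
$\tilde y_0\in\mathcal V$, and $k_0>0$ with
\[
  \rho\Bigl(\partial_y g_1[\tilde f]
  \bigl(y^{(k)}_{\hat g[\tilde f],\tilde y_0},\alpha(t_k)\bigr)\Bigr)
  \ge1-\varepsilon_0\qquad(k\ge k_0).
\]
\end{enumerate}
Then, for every $\varepsilon>0$, there are infinitely many $k$ such that
\[
  \alpha(t_k)\le(r+\varepsilon)k .
\]
\end{theorem}

In terms of rates, the theorem means the following. If $\beta$ is a nonincreasing
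essential convergence rate obtained from $g_1$, the error bound that the rescaled
ODE offers at the $k$th grid point is $\beta(\alpha(t_k))$. For infinitely many
$k$, this is no better than $\beta((r+\varepsilon)k)$, which does not involve
$\alpha$.

\begin{remark}
As in~\cite{USM25}, one sequence of step sizes serves all pairs $(f,y_0)$. The
proof uses only one pair supplied by~\ref{stiff}. Hence, if the step sizes are
allowed to depend on the pair, it gives the conclusion for the grid of that pair.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm}]
Put $b\coloneqq r+\varepsilon$, choose $\varepsilon_0\in(0,1)$ so small that
$a\coloneqq r/(1-\varepsilon_0)<b$, and take $(\tilde f,\tilde y_0,k_0)$
from~\ref{stiff}. Since
$\partial_y\hat g[\tilde f](y,t)=\dot\alpha(t)\,\partial_y g_1[\tilde f](y,\alpha(t))$
and $\dot\alpha\ge0$, conditions \ref{bounded}--\ref{stiff} give
\begin{equation}\label{step}
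  h_{k+1}\,\dot\alpha(t_k)\le\frac{r}{1-\varepsilon_0}=a\qquad(k\ge k_0).
\end{equation}
Suppose that the conclusion fails. Then there is an integer $m\ge k_0$ such that
$\alpha(t_k)>bk$ for all $k\ge m$.

If $\dot\alpha$ is nonincreasing, the mean value theorem and~\eqref{step} give
$\alpha(t_{k+1})-\alpha(t_k)\le a$ for $k\ge m$. Hence
$bn<\alpha(t_m)+a(n-m)$ for all $n\ge m$, which contradicts $a<b$.

If $\dot\alpha$ is nondecreasing, choose $s_k\ge0$ with $\alpha(s_k)=bk$ for each
$k\ge0$; this is possible because $\alpha$ maps $\RR_{\ge0}$ onto itself. For
$k\ge m$ we have $s_{k-1}<s_k<t_k$, so the mean value theorem gives
\[
  b=\alpha(s_k)-\alpha(s_{k-1})\le\dot\alpha(t_k)\,(s_k-s_{k-1}).
\]
Multiplying by $h_{k+1}=t_{k+1}-t_k$ and using~\eqref{step}, we obtain
\begin{equation}\label{key}
  b\,(t_{k+1}-t_k)\le a\,(s_k-s_{k-1}).
\end{equation}
For any $n>m$, summing over $k=m,\dots,n-1$ yields
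\begin{equation}\label{sum}
  b\,(t_n-t_m)\le a\,(s_{n-1}-s_{m-1})\le a\,t_n .
\end{equation}
Thus $t_n\le b\,t_m/(b-a)$ for all $n>m$, which contradicts $t_n\to\infty$.
\end{proof}

\section{Examples}\label{sec:example}

The examples in this section are not needed for the proof. They show that the
constant $r$ cannot be lowered, and that ``infinitely many $k$'' cannot be
replaced by ``all large $k$''.

Both come from the same construction. Let $d=d'=1$,
$\mathcal F=\{x\mapsto x^2/2\}$, and $\mathcal V=\{1\}$, and let $g_1$ be the
gradient flow $\dot x=-x$. Its Jacobian is identically $-1$, so $g_1$ is
$1$-essential and~\ref{stiff} holds. We use the explicit Euler method, which
satisfies~\ref{bounded} with $S=\{z\in\CC\mid|1+z|\le1\}$ and $r=2$.

Take $\theta\in(0,2]$ and a positive nondecreasing sequence $\{v_k\}_{k\ge0}$ with
$\sum_k1/v_k=\infty$. Put $h_{k+1}\coloneqq\theta/v_k$, so that $t_k\to\infty$.
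Define $\alpha$ by $\alpha(0)=0$ and by letting $\dot\alpha$ be the piecewise
linear interpolant of the values $\dot\alpha(t_k)=v_k$. Then $\alpha$ is a
time-rescaling function with nondecreasing derivative, and the eigenvalue
in~\ref{stable} is $-\theta\in S$. All assumptions of Theorem~\ref{thm} therefore
hold. Integrating $\dot\alpha$, we find
\begin{equation}\label{trap}
  \alpha(t_n)=\frac{\theta}{2}\sum_{k=1}^{n}(1+E_k),\qquad
  E_k\coloneqq\frac{\dot\alpha(t_k)}{\dot\alpha(t_{k-1})}=\frac{v_k}{v_{k-1}} .
\end{equation}

\subsection{Gradient flow without rescaling}

For $v_k\equiv1$ and $\theta=2$, formula~\eqref{trap} gives $\alpha(t_n)=rn$ for
all $n$. Hence $r$ cannot in general be replaced by a smaller number.

\subsection{Gradient flow with abrupt accelerations}\label{subsec:burst}

Starting from $v_0=1$ and $n_1=2$, define the integers $v_k$ and $n_i$ recursively
by
\[
  v_k=\begin{cases}
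    k^2v_{k-1} & \text{if $k\in\{n_i,\,n_i+1\}$ for some $i$},\\
    v_{k-1}    & \text{otherwise},
  \end{cases}
  \qquad n_{i+1}=n_i+1+v_{n_i+1}.
\]
For instance, $v_1=1$, $v_2=4$, $v_3=36$, and $n_2=39$. The block
$n_i+1\le k<n_{i+1}$ consists of $v_{n_i+1}$ indices, and $v_k=v_{n_i+1}$ on it.
Each block thus contributes $1$ to $\sum_k1/v_k$, and the series diverges as
required. Since $E_{n_i}=n_i^2$, formula~\eqref{trap} gives
$\alpha(t_{n_i})\ge\theta n_i^2/2$. Consequently,
\begin{equation}\label{limsup}
  \limsup_{k\to\infty}\frac{\alpha(t_k)}{k}=\infty ,
\end{equation}
although the lower limit is at most $2$ by Theorem~\ref{thm}.

\section{Discussion}\label{sec:discussion}

\subsection{The ratio estimate in the earlier argument}\label{subsec:earlier}

Let $\ell_1<\ell_2<\cdots$ be the indices $k>k_0$ at which
$E_k=\dot\alpha(t_k)/\dot\alpha(t_{k-1})$ exceeds
$(r+2\varepsilon/3)/(r+\varepsilon/3)$, a threshold that is at most $2$. When there
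are infinitely many such indices, the argument in~\cite{USM25} rests on the claim
\begin{equation}\label{claim}
  \frac{E_{\ell_j}}{\ell_{j+1}-\ell_j}\to0\qquad(j\to\infty).
\end{equation}
To obtain it, the terms of a divergent positive series are bounded from below by a
constant multiple of $1/j^2$. Divergence guarantees such a bound for infinitely
many $j$, but not for all large $j$. Indeed, \eqref{claim} is false in the example
of Section~\ref{subsec:burst}: when $\ell_j=n_i$, we have $\ell_{j+1}=n_i+1$, and
the quotient equals $n_i^2$.

By~\eqref{limsup}, the same example shows that the bound
$\alpha(t_{k_0+k})-\alpha(t_{k_0})=\mathrm O(k)$, stated as Theorem~5 in the arXiv
version of~\cite{USM22}, must be restricted to a subsequence. The statement
in~\cite{USM25} includes this restriction and, as proved above, is correct.

\subsection{Spacing of the subsequence}

For nondecreasing $\dot\alpha$, the new proof also tells us how long one has to
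wait for the bound to hold. Keep $a$, $b$, and $k_0$ as in the proof. Given any
integer $m\ge k_0$, let $n$ be the first index with $n\ge m$ and
$\alpha(t_n)\le bn$, which exists by Theorem~\ref{thm}. If $n>m$, then
$\alpha(t_k)>bk$ for $m\le k<n$, and this is all that the derivation
of~\eqref{sum} requires. Hence, whether $n=m$ or $n>m$,
\[
  t_m\le t_n\le\frac{b}{b-a}\,t_m .
\]
The bound of the theorem therefore recurs by the time $t$ has grown by the factor
$b/(b-a)$, which can be chosen to depend only on $r$ and $\varepsilon$.

\section{Conclusions}\label{sec:conclusions}

We have proved the main theorem of~\cite{USM25} by comparing the time grid with the
times at which $\alpha$ reaches the multiples of $r+\varepsilon$. With this
comparison, the difficult case takes one application of the mean value theorem and
one telescoping sum, and no information on how fast $\dot\alpha$ grows is needed.

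\begin{thebibliography}{9}

\bibitem{HW96}
E.~Hairer and G.~Wanner,
\emph{Solving Ordinary Differential Equations II: Stiff and Differential-Algebraic
Problems}, 2nd ed., Springer, Berlin, 1996.

\bibitem{SBC16}
W.~Su, S.~Boyd, and E.~J.~Cand\`es,
\emph{A differential equation for modeling Nesterov's accelerated gradient method:
theory and insights}, J. Mach. Learn. Res., 17 (2016), pp.~1--43.

\bibitem{USM22}
K.~Ushiyama, S.~Sato, and T.~Matsuo,
\emph{Essential convergence rate of ordinary differential equations appearing in
optimization}, JSIAM Lett., 14 (2022), pp.~119--122; arXiv:2206.02599.

\bibitem{USM25}
K.~Ushiyama, S.~Sato, and T.~Matsuo,
\emph{Essential convergence rates of continuous-time models for optimization
methods}, preprint, arXiv:2512.23317, 2025.

\bibitem{WWJ16}
A.~Wibisono, A.~C.~Wilson, and M.~I.~Jordan,
\emph{A variational perspective on accelerated methods in optimization},
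Proc. Natl. Acad. Sci. USA, 113 (2016), pp.~E7351--E7358.

\end{thebibliography}

\end{document}
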